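\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\vol}{\operatorname{vol}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Cn}{\mathcal C_n}
\newcommand{\On}{\mathcal O_n}
\newcommand{\Hn}{\mathcal H_n}
\newcommand{\Un}{\mathcal U_n}
\newcommand{\E}{\mathbb E}
\newcommand{\dBM}{d_{BM}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{{\Large\bfseries Near-Minimal Mahler Volume Far from
Every Hanner Polytope}\\[0.5em]
{\normalsize\itshape Radial truncations of high-dimensional cubes and
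a matching bound under small mean defect}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the relative Mahler deficit
\[
\Delta(K)=\frac{n!}{4^n}\vol(K)\vol(K^\circ)-1
\]
of an origin-symmetric convex body \(K\subset\mathbb R^n\).
Jim\'enez Cuevas proved that it grows linearly with the distance from the
cube when the vertices of the cube move slightly along their rays. We show
how little of this growth survives at large distance.

The first main result is a construction within the same radial family.
For all large \(n\), the family contains a polytope with
\(\Delta\le(2n)^{-40}\) whose Banach--Mazur distance from every Hanner
polytope is at least \(d_n=\frac1{10}\sqrt{n/\log(2n)}\).
For \(2\le t\le d_n^2/144\) and \(z=n/(720t)\), it contains at least
\(\exp(e^z)\) polytopes with \(\Delta\le e^{-z}\) that are at distance at
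least \(t\) from one another and at least \(\sqrt t\) from every
unconditional body.

The second main result is a matching lower bound for bodies that are close
to the cube on average. Consider the bodies between the cross-polytope and
the cube whose norm has mean at most \(1+(2n)^{-40}\) on \(\{\pm1\}^n\).
In this class, for \(1<d\le d_n\), the least deficit at distance at least
\(d\) from all Hanner polytopes is
\[
(d-1)\,e^{-nI(1/d)}
\]
up to factors polynomial in \(n\), where \(I\) is the Cram\'er rate function
of a random sign.
\end{abstract}

\tableofcontents

\section{Introduction}

For an origin-symmetric convex body \(K\subset\mathbb R^n\), Mahler
\cite{Mahler} conjectured the inequality
\[
\mathcal V_M(K):=\vol(K)\vol(K^\circ)\ge\frac{4^n}{n!}.
\]
Equality holds for the cube \(\Cn=[-1,1]^n\), for its polar \(\On\), and
throughout the class \(\Hn\) of Hanner polytopes, which are built from
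segments by \(\ell_1\)- and \(\ell_\infty\)-sums. Iriyeh--Shibata \cite{IS}
settled dimension three. A recent preprint of OpenAI \cite{OpenAI} gives a
proof in every dimension, with linear images of Hanner polytopes as the only
minimizers. Our proofs do not use these results.

Stability theorems compare the deficit
\(\Delta(K)=\mathcal V_M(K)/\mathcal V_M(\Cn)-1\) with the Banach--Mazur
distance
\[
\dBM(K,L)=\min\{\lambda:\ AL\subset K\subset\lambda AL
\text{ for some }A\in GL(n)\}.
\]
We write \(\dBM(K,\Hn)\) for its minimum over \(L\in\Hn\).
Nazarov--Petrov--Ryabogin--Zvavitch \cite{NPRZ} obtained linear growth of
\(\Delta\) near the cube, and Kim \cite{Kim} did so near each Hanner
polytope. Stability is also known for unconditional bodies \cite{KZ} and in
dimension three \cite{FHMRZ}. The constants and radii in these theorems
depend on the dimension in an unspecified way. Finite deformations of the
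cube by slabs or apices are treated by Karasev \cite{Karasev} and
Shen--Dubovski \cite{SD}.

Our starting point is the \emph{isovertex radial stratum} of Jim\'enez Cuevas
\cite{JC}. With \(Q_n=\{\pm1\}^n\), it consists of the polytopes
\[
P(c)=\conv\{(1+c_q)q:q\in Q_n\},
\qquad c_{-q}=c_q,\quad\|c\|_\infty<1.
\]
It is proved in \cite{JC} that, for \(n\ge3\) and all sufficiently small
\(c\) of mean zero,
\begin{equation}\label{eq:source}
\Delta(P(c))\ge\frac{4}{3(n-1)}\,2^{-n}\|c\|_\infty,
\end{equation}
and that \(\|c\|_\infty\) is then equivalent to the distance from \(P(c)\) to
the linear orbit of the cube. One might hope that the factor \(2^{-n}\) is
only an infinitesimal effect, and that a body far from all Hanner polytopes
has a substantial deficit.

The first main result shows that this is false, already on the stratum. Put
\[
d_n=\frac1{10}\sqrt{\frac n{\log(2n)}},
\qquad
I(\theta)=\frac{1+\theta}2\log(1+\theta)+\frac{1-\theta}2\log(1-\theta).
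\]
Whenever \(1<d\le d_n\), Theorem~\ref{thm:radial} provides a labelling \(c\)
with
\begin{equation}\label{eq:intro-example}
\dBM(P(c),\Hn)=d,
\qquad
\Delta(P(c))\le68\,n^4(d-1)\,e^{-nI(1/d)}\le(2n)^{-40}.
\end{equation}
Thus Mahler's inequality has no dimension-free Banach--Mazur stability. The
deficit can be exponentially small at any fixed distance from \(\Hn\), and
polynomially small at a distance of order \(\sqrt{n/\log n}\).

Replacing \(\Hn\) by the class of all unconditional bodies does not help. For
\(2\le t\le d_n^2/144\) and \(z=n/(720t)\), Theorem~\ref{thm:many} gives at
least \(\exp(e^z)\) polytopes with vertices in \(Q_n\) and deficit at most
\(e^{-z}\). They are pairwise at distance at least \(t\), and each is at
distance at least \(\sqrt t\) from every unconditional body. By John's
theorem these two distances never exceed \(n\) and \(\sqrt n\), respectively.
Near-minimizers therefore reach both limits up to logarithmic factors.

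The second main result shows that the rate in \eqref{eq:intro-example} is
correct in a class containing that example. For \(\On\subset K\subset\Cn\),
we measure the radial displacement of the vertices by its mean,
\[
\rho(K)=2^{-n}\sum_{q\in Q_n}\bigl(\|q\|_K-1\bigr).
\]
If \(\rho(K)\le(2n)^{-40}\), Theorem~\ref{thm:mean} gives
\begin{equation}\label{eq:intro-mean}
\frac{\rho(K)}{4n}\le\Delta(K)\le2n\,\rho(K).
\end{equation}
Let \(\Un\) be the class of linear images of such bodies. It contains the
whole Banach--Mazur ball of radius \(1+(2n)^{-41}\) about the cube. Hence
\eqref{eq:intro-mean} also addresses a question in \cite{JC}, which asks for
a defect describing the Mahler increment in a full neighbourhood of the cube.
For \(1<d\le d_n\), Theorem~\ref{thm:profile} concludes that
\[
\inf\{\Delta(K):K\in\Un,\ \dBM(K,\Hn)\ge d\}
=n^{O(1)}(d-1)\,e^{-nI(1/d)}.
\]
Since \(I(1)=\log2\), the factor \(2^{-n}\) in \eqref{eq:source} is one
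endpoint of this profile. The examples limit every stability theorem for
general symmetric bodies. The matching lower bound is proved only on \(\Un\).

\paragraph{Relation to earlier methods.}
We cut the cube by random slabs, which is the polar form of Gluskin's
construction \cite{Gluskin}. Pisier \cite{Pisier} used slabs with sign-vector
normals to find doubly exponential separated families.
Litvak--Rudelson--Tomczak-Jaegermann \cite{LRT} found \(t\)-separated
families of size \(\exp\exp(cn/t)\). Bodies at distance of order \(\sqrt n\)
from the unconditional class go back to Figiel--Kwapie\'n--Pe\l czy\'nski
\cite{FKP}. The contribution here is that such behaviour occurs with Mahler
volume \((1+o(1))4^n/n!\), together with the rate relating deficit to
distance. The sampling step is a standard \(\varepsilon\)-net count
\cite{HW}, and the averaging over unconditional bases follows the idea of
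Gordon--Lewis \cite{GL}. In the lower bound, the normalization comes from
\cite{NPRZ}, and the use of facet cones and multilinear interpolation follows
\cite{JC}.

\subsection{A warning about linear position}

A large displacement of the vertices need not produce a large distance,
because a linear map may undo it.

\begin{lemma}[A single slab]\label{lem:single}
For every \(T>0\), the body \(K=\{x\in\Cn:|x_1+\dots+x_n|\le T\}\) satisfies
\(\dBM(K,\Cn)\le4\).
\end{lemma}

\begin{proof}
Put \(v=(1,\dots,1)/T\), so that \(K^\circ=\conv\{\pm e_i,\pm v\}\). The
cross-polytope \(X=\conv\{\pm(e_i+v)\}\) lies in \(2K^\circ\). From
\(\sum_i(e_i+v)=(T+n)v\) we get \(v\in X\), and then \(e_i\in2X\). Hence
\(K^\circ\subset2X\). Now take polars.
\end{proof}

The construction must therefore use enough slabs to exclude all linear
images of all Hanner polytopes at once.

\section{Radial Geometry and the Mean Defect}

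Throughout, \(n\ge2\) and all convex bodies are origin-symmetric. The norm
with unit ball \(K\) is \(\|\cdot\|_K\), and \(h_K=\|\cdot\|_{K^\circ}\) is
the support function. We write \(\mu\) for the uniform probability on \(Q_n\)
and \(\E_q\) for the corresponding mean.

\begin{definition}[Mean defect and polar excess]
For \(K\subset\Cn\) set
\[
\rho(K)=\E_q\|q\|_K-1,
\qquad
b(K)=\frac{\vol(K^\circ)}{\vol(\On)}-1.
\]
The body \(K\) is \emph{normalized} if \(\On\subset K\subset\Cn\). The class
\(\Un\) consists of the invertible linear images of normalized bodies with
\(\rho\le(2n)^{-40}\).
\end{definition}

\begin{lemma}[Polar volume from vertex data]\label{lem:polar}
If \(K\subset\Cn\), then
\[
\rho(K)\le b(K)\le(1+\rho(K))^n-1,
\qquad
\Delta(K)\le b(K).
\]
In particular \(b(K)\le2n\rho(K)\) when \(\rho(K)\le1/n\).
\end{lemma}

\begin{proof}
The facets of \(\On\) lie in the hyperplanes \(\ip yq=1\), \(q\in Q_n\), and
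the cones over them have equal volume. Thus the mixed volume
\(V_1=V(\On,\dots,\On,K^\circ)\) equals
\[
\vol(\On)\,\E_qh_{K^\circ}(q)=\vol(\On)(1+\rho(K)).
\]
Since \(\On\subset K^\circ\), monotonicity of mixed volumes gives
\(V_1\le\vol(K^\circ)\). Minkowski's first inequality gives
\(V_1^n\ge\vol(\On)^{n-1}\vol(K^\circ)\); see \cite{Schneider} for both facts.
The remaining claims follow from \(\vol(K)\le2^n\) and from \(e^s-1\le2s\) on
\([0,1]\).
\end{proof}

\begin{lemma}[Two sources of small mean defect]\label{lem:sources}
\leavevmode
\begin{enumerate}
\item If \(\dBM(K,\Cn)\le1+(2n)^{-41}\), then \(K\in\Un\).
\item Let \(S=-S\subset Q_n\) and \(\sigma=\mu(Q_n\setminus S)<1/2\). Then
\(\conv S\) is normalized, belongs to the radial stratum, and satisfies
\(\rho(\conv S)\le n\sigma\).
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Put \(\delta=(2n)^{-41}\). After a linear map,
\(\On\subset K^\circ\subset(1+\delta)\On\). Among the matrices with columns in
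\(K^\circ\), choose \(B\) with \(|\det B|\) maximal. Then \(|\det B|\ge1\),
and Cramer's rule gives \(\On\subset B^{-1}K^\circ\subset\Cn\). So
\(K'=B^{\mathsf T}K\) is normalized, and
\(\rho(K')\le b(K')\le(1+\delta)^n-1\le2n\delta\).

(2) For each \(i\), the set \(S\) contains both ends of some edge of \(\Cn\)
parallel to \(e_i\), since \(\mu(S)>1/2\). Half their difference lies in
\(\conv S\) by symmetry. Hence \(\On\subset\conv S\), and
\(\|q\|_{\conv S}\le n\) for all \(q\in Q_n\). This bounds \(\rho\). It also
shows that \(\conv S=P(c)\) for \(c=0\) on \(S\) and \(c=1/n-1\) elsewhere.
\end{proof}

Both the construction and the lower bound are governed by the nondecreasing
function
\[
\beta_n(d)=\E_q\Bigl(\frac dn\,|q_1+\dots+q_n|-1\Bigr)_+,\qquad d\ge1.
\]

\begin{lemma}[Distance from mean defect]\label{lem:distance}
If \(K\subset\Cn\), then \(\rho(K)\ge\beta_n(\dBM(K,\Cn))\).
\end{lemma}

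\begin{proof}
Choose \(p\in K^\circ\) with \(D=\|p\|_1\) maximal. Then
\(\On\subset K^\circ\subset D\On\), so \(D\ge\dBM(K,\Cn)\). As
\(\|q\|_K\ge\max\{1,|\ip pq|\}\), we have
\[
\rho(K)\ge\psi(p):=\E_q(|\ip pq|-1)_+.
\]
The function \(\psi\) is convex and invariant under signed permutations of
the coordinates. Make the coordinates of \(p\) nonnegative and average over
permutations. This gives \(\psi(p)\ge\psi(D/n,\dots,D/n)=\beta_n(D)\).
\end{proof}

The expansion \(I(\theta)=\sum_{k\ge1}\theta^{2k}/(2k(2k-1))\) shows that
\(\theta^2/2\le I(\theta)\le\theta^2\) on \([0,1]\). We use Chernoff's bound
in the form
\begin{equation}\label{eq:chernoff}
\mu\{q:|q_1+\dots+q_n|>n/d\}\le2e^{-nI(1/d)}\le2e^{-n/(2d^2)}.
\end{equation}

\begin{lemma}[Size of \(\beta_n\)]\label{lem:beta}
For every \(d>1\),
\[
n^{-4}(d-1)e^{-nI(1/d)}\le\beta_n(d)\le2(d-1)e^{-nI(1/d)}.
\]
\end{lemma}

\begin{proof}
The integrand is at most \(d-1\), so \eqref{eq:chernoff} gives the upper
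bound. For the lower bound, put \(\kappa=\frac n2(1-1/d)\) and
\(k=\max\{0,\lfloor\kappa\rfloor-1\}\). Then \(0<\kappa-k<2\) and
\(1-k/\kappa\ge2/n\). At a vertex with \(k\) or \(n-k\) negative coordinates
the integrand equals \((d-1)(1-k/\kappa)\). Therefore
\[
\beta_n(d)\ge\frac4n(d-1)2^{-n}\binom nk
\ge\frac{4(d-1)}{n(n+1)}\,2^{-n}e^{n\Ent(k/n)},
\]
where \(\Ent(s)=-s\log s-(1-s)\log(1-s)\). This function is concave and
vanishes at \(0\), so it is subadditive. Also \(\Ent(s)\le s\log(e/s)\).
Hence
\[
n\Ent(\kappa/n)-n\Ent(k/n)\le n\Ent((\kappa-k)/n)\le2\log(en/2).
\]
Finally, \(I(1/d)=\log2-\Ent(\kappa/n)\) and
\(16/(e^2n^3(n+1))\ge n^{-4}\).
\end{proof}

For \(f:Q_n\to\mathbb R\), the multilinear interpolant is
\[
M_f(x)=\sum_q\pi_q(x)f(q),
\qquad
\pi_q(x)=\prod_j\frac{1+q_jx_j}2.
\]
For \(x\in\Cn\), the weights \(\pi_q(x)\) form a probability vector with
barycentre \(x\). Thus \(\varphi\le M_\varphi\) on \(\Cn\) for every convex
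\(\varphi\). If a random point \(x\in\Cn\) has a law invariant under
coordinate sign changes, then \(\E\pi_q(x)=2^{-n}\). In that case
\begin{equation}\label{eq:jensen}
\E M_f(x)=\E_qf(q),
\qquad
\E\varphi(x)\le\E_q\varphi(q)\quad(\varphi\text{ convex}).
\end{equation}

\section{Random Truncations of the Cube}

In this section and the next, \(1<d\le d_n\) and \(T=n/d\). These assumptions
imply \(n>100\) and
\begin{equation}\label{eq:range}
e^{-nI(1/d)}\le e^{-n/(2d^2)}\le(2n)^{-50}.
\end{equation}
For a sequence \(U=(u_1,\dots,u_m)\) in \(Q_n\), define
\[
K_U=\{x\in\Cn:|\ip x{u_j}|\le T\text{ for }1\le j\le m\},
\qquad
S_U=K_U\cap Q_n.
\]
Since \(\|q\|_{K_U}=\max\{1,\max_j|\ip q{u_j}|/T\}\), every choice of \(U\)
satisfies
\begin{equation}\label{eq:KU}
d^{-1}\Cn\subset K_U,
\qquad
\rho(K_U)\le m\beta_n(d),
\qquad
\mu(Q_n\setminus S_U)\le2me^{-n/(2d^2)}.
\end{equation}
Randomness is needed only to bound distances from below.

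\begin{definition}[Testing a polytope]
The sequence \(U\) \emph{tests} a full-dimensional symmetric polytope \(L\)
if every \(A\in GL(n)\) with \(AL\subset K_U\) satisfies
\[
\mu\{q:h_{AL}(q)\le T\}>\tfrac78.
\]
\end{definition}

\begin{lemma}[Uniform sampling]\label{lem:sampling}
Let \(L\) have at most \(2^n\) vertices, and let \(u_1,\dots,u_m\) be
independent with law \(\mu\). The probability that \(U\) fails to test \(L\)
is at most \(\exp(2n^3-m/8)\).
\end{lemma}

\begin{proof}
The set \(G_A=\{q\in Q_n:h_{AL}(q)\le T\}\) is determined by which of the
inequalities \(\ip{Av}q\le T\) hold, where \(v\) runs over the vertices of
\(L\) and \(q\) over \(Q_n\). These are at most \(4^n\) linear inequalities in
\(A\in\mathbb R^{n^2}\). Since \(T>0\), replacing \(A\) by
\((1-\varepsilon)A\) for small \(\varepsilon>0\) preserves their truth values
and removes all equalities. The number of distinct sets \(G_A\) is therefore
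at most the number of open cells of the hyperplane arrangement. That number
is at most
\[
\sum_{j\le n^2}\binom{4^n}j\le(4^n+1)^{n^2}\le e^{2n^3}.
\]
If \(AL\subset K_U\), then every \(u_j\) lies in \(G_A\). For a fixed set of
measure at most \(7/8\), this has probability at most
\((7/8)^m\le e^{-m/8}\). A union bound completes the proof.
\end{proof}

\begin{lemma}[Distance from a tested polytope]\label{lem:tested}
Suppose that \(U\) tests \(L\) and \(\mu(S_U)>1/2\). Every convex body \(P\)
with \(S_U\subset P\subset K_U\) satisfies \(\dBM(P,L)\ge d\).
\end{lemma}

\begin{proof}
Let \(AL\subset P\subset\lambda AL\). The measures of \(S_U\) and
\(\{q:h_{AL}(q)\le T\}\) add up to more than one, so some \(q\) lies in both.
Then \(q\in\lambda AL\), and
\[
n=\ip qq\le\lambda h_{AL}(q)\le\lambda T.\qedhere
\]
\end{proof}

\begin{theorem}[Radial near-minimizers at prescribed distance]
\label{thm:radial}
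Let \(1<d\le d_n\). There is an even labelling \(c:Q_n\to[1/d-1,0]\) such that
\(P(c)\in\Un\),
\[
\dBM(P(c),\Hn)=\dBM(P(c),\Cn)=d,
\]
and
\[
\Delta(P(c))\le34\,n^4\beta_n(d)
\le68\,n^4(d-1)e^{-nI(1/d)}\le(2n)^{-40}.
\]
\end{theorem}

\begin{proof}
Up to linear equivalence, a Hanner polytope is specified by a binary tree with
\(n\) leaves and one of two operations at each inner node. So there are at
most \(8^n\) types. By induction, each has at most \(2^n\) vertices. Take
\(m=17n^3\). Since \(8^ne^{-n^3/8}<1\), Lemma~\ref{lem:sampling} provides a
sequence \(U\) that tests every Hanner polytope.

Define \(1+c_q=1/\|q\|_{K_U}\in[1/d,1]\). Then
\[
S_U\cup d^{-1}\Cn\subset P(c)\subset K_U\subset\Cn,
\qquad
\|q\|_{P(c)}=\|q\|_{K_U}\quad(q\in Q_n).
\]
In particular \(\dBM(P(c),\Cn)\le d\). By \eqref{eq:range} and \eqref{eq:KU},
\(\mu(S_U)>1/2\). Lemma~\ref{lem:tested} now gives \(\dBM(P(c),\Hn)\ge d\).

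Lemma~\ref{lem:sources}(2) shows that \(P(c)\) is normalized. Moreover,
\[
\rho(P(c))=\rho(K_U)\le17n^3\beta_n(d)\le34n^3d\,(2n)^{-50}\le(2n)^{-41},
\]
so \(P(c)\in\Un\). The bounds on \(\Delta\) follow from
Lemmas~\ref{lem:polar} and~\ref{lem:beta} and from \eqref{eq:range}.
\end{proof}

\section{Metric Comparison of Near-Minimizers}

We use the Khintchine--Kahane inequality with the constant of
Lata\l a--Oleszkiewicz \cite{LO}: every seminorm on \(\mathbb R^n\) satisfies
\begin{equation}\label{eq:kahane}
\E_q\|q\|^2\le2(\E_q\|q\|)^2.
\end{equation}
In particular \(\E_q|\ip vq|\ge\|v\|_2/\sqrt2\) for all \(v\in\mathbb R^n\).

\begin{lemma}[Mean support bound]\label{lem:support}
If \(U\) tests \(L\), and \(A\in GL(n)\) satisfies \(AL\subset K_U\), then
\(\E_qh_{AL}(q)\le2T\).
\end{lemma}

\begin{proof}
By \eqref{eq:kahane} and the Paley--Zygmund inequality, \(h_{AL}\) exceeds
half its mean on a subset of \(Q_n\) of measure at least \(1/8\). It exceeds
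\(T\) only on a set of measure less than \(1/8\).
\end{proof}

A body is \emph{unconditional} if it is invariant under all sign changes of
the coordinates in some basis, not necessarily an orthogonal one.

\begin{proposition}[Distance from unconditional bodies]\label{prop:unc}
Suppose that \(U\) tests \(\Cn\), and let \(P\subset K_U\) be a convex body
with \(\rho(P)\le1\). Then \(\dBM(P,L)\ge d/8\) for every unconditional \(L\).
\end{proposition}

\begin{proof}
Let \(L\subset P\subset\lambda L\), where \(L\) is unconditional in a basis
\((v_i)\) with dual basis \((w_i)\). Put \(s_i=\E_q|\ip{w_i}q|>0\). Convexity
and unconditionality give
\[
\Bigl\|\sum_is_iv_i\Bigr\|_L
\le\E_q\Bigl\|\sum_i|\ip{w_i}q|\,v_i\Bigr\|_L
=\E_q\|q\|_L\le\lambda\E_q\|q\|_P\le2\lambda.
\]
So the parallelepiped \(W=(2\lambda)^{-1}\sum_i[-s_iv_i,s_iv_i]\) lies in
\(L\), and hence in \(K_U\). By Lemma~\ref{lem:support},
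\[
\frac{2n}d\ge\E_qh_W(q)
=\frac1{2\lambda}\sum_is_i\,\E_q|\ip{v_i}q|
\ge\frac1{4\lambda}\sum_i\|w_i\|_2\|v_i\|_2
\ge\frac n{4\lambda}.\qedhere
\]
\end{proof}

\begin{proposition}[Distance between two truncations]\label{prop:pair}
Let \(P\subset K_U\) and \(P'\subset K_{U'}\) be full-dimensional symmetric
polytopes with \(b(P),b(P')\le1\). If \(U'\) tests \(P\) and \(U\) tests
\(P'\), then \(\dBM(P,P')\ge d^2/144\).
\end{proposition}

\begin{proof}
Let \(AP\subset P'\subset\lambda AP\). By Lemma~\ref{lem:support} and
\eqref{eq:jensen}, the mean of \(h_{AP}\) over the solid cube is at most
\(2T\). Markov's inequality places at least half of the cube in
\(4T(AP)^\circ\). Hence
\[
2^{n-1}\le\frac{(4T)^n\vol(P^\circ)}{|\det A|}
\le\frac{(4T)^n\,2^{n+1}}{n!\,|\det A|}.
\]
As \(n!\ge(n/e)^n\) and \(n>100\), we obtain
\(|\det A|\le4(4e/d)^n\le(12/d)^n\). The same bound holds for
\((\lambda A)^{-1}\), which maps \(P'\) into \(P\). Multiplying the two bounds
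gives \(\lambda^{-n}\le(12/d)^{2n}\).
\end{proof}

\begin{theorem}[Doubly exponentially many distant near-minimizers]
\label{thm:many}
Let \(2\le t\le d_n^2/144\) and \(z=n/(720t)\). There are \(N\ge\exp(e^z)\)
polytopes \(P_1,\dots,P_N\) in the radial stratum, with vertices in \(Q_n\),
such that:
\begin{enumerate}
\item \(\Delta(P_k)\le e^{-z}\le(2n)^{-20}\) for every \(k\);
\item \(\dBM(P_k,L)\ge\sqrt t\) for every \(k\) and every unconditional \(L\);
\item \(\dBM(P_k,P_l)\ge t\) whenever \(k\ne l\).
\end{enumerate}
\end{theorem}

\begin{proof}
Take \(d=12\sqrt t\le d_n\), so that \(z=n/(5d^2)\) and \(e^{z/4}\ge(2n)^5\).
Put \(m=\lceil e^{5z/4}\rceil\) and \(N=\lceil\exp(e^z)\rceil\). Draw
independent uniform sequences \(U_1,\dots,U_N\) of length \(m\), and set
\(P_k=\conv S_{U_k}\).

By \eqref{eq:KU}, \(\mu(Q_n\setminus S_{U_k})\le4e^{-5z/4}\) for every
outcome. Lemmas~\ref{lem:sources}(2) and~\ref{lem:polar} place \(P_k\) in the
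stratum and give
\[
\rho(P_k)\le4ne^{-5z/4}\le\frac1n,
\qquad
\Delta(P_k)\le b(P_k)\le8n^2e^{-5z/4}\le e^{-z}.
\]
For \(l\ne k\), the polytope \(P_l\) is independent of \(U_k\) and has at most
\(2^n\) vertices. By Lemma~\ref{lem:sampling}, the probability that some
\(U_k\) fails to test \(\Cn\) or some \(P_l\) with \(l\ne k\) is at most
\[
N^2\exp(2n^3-m/8)\le\exp\bigl(4e^z-(2n)^5e^z/8\bigr)<1.
\]
Fix an outcome with no failure and apply Propositions~\ref{prop:unc}
and~\ref{prop:pair}.
\end{proof}

\begin{remark}[The order of the count]
For fixed \(t>1\), every \(t\)-separated family of symmetric convex bodies has
\(\log\log N=O(n)\) \cite[Theorem~1.1]{Pisier}. Requiring an exponentially
small Mahler deficit, as in Theorem~\ref{thm:many}, does not lower this order.
\end{remark}

\section{Facetwise Volume Comparison}

We turn to the lower bound. In this section \(K\) is any normalized body,
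\(\rho=\rho(K)\) and \(b=b(K)\). A Taylor expansion is not available, because
small \(\rho\) allows large displacements of some vertices. Instead we
separate the functionals in \(K^\circ\) that are almost parallel to a
coordinate axis from the remaining, oblique ones.

Put \(\eta=1/(4n^3)\). For \(1\le i\le n\) define
\[
F_i=\{x\in\Cn:|x_i|=1\},
\qquad
Z_i=\{p\in K^\circ:|p_j|\le\eta\text{ for all }j\ne i\},
\]
and set
\[
g(x)=\|x\|_K-1,
\qquad
g_i(x)=\max_{p\in Z_i}\ip px-1.
\]
These functions are convex. Since \(\pm e_i\in Z_i\subset K^\circ\subset\Cn\),
\[
0\le g_i\le g\ \text{ on }F_i,
\qquad
g_i(\pm e_i)=0.
\]
We write \(\E_i\) and \(\mathbb P_i\) for the uniform mean and the uniform
probability on the pair of facets \(F_i\).

\subsection{Almost coordinate functionals}

\begin{lemma}[Facet mean versus vertex mean]\label{lem:facet}
For every \(i\), one has \(\E_ig_i\le(1-\frac1n)\E_qg_i(q)\).
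\end{lemma}

\begin{proof}
Let \(x\) be uniform on \(F_i\) and \(r=\max_{j\ne i}|x_j|\). Write
\(x=(1-r)x_ie_i+rx'\), where \(x_i'=x_i\) and \(x_j'=x_j/r\) for \(j\ne i\).
Convexity gives \(g_i(x)\le rg_i(x')\). The variable \(r\) has mean \(1-1/n\)
and is independent of \(x'\). The law of \(x'\) is invariant under sign
changes, so \eqref{eq:jensen} applies.
\end{proof}

\begin{lemma}[Polar gain]\label{lem:gain}
One has \(b\ge(1-\frac1{4n})\sum_{i=1}^n\E_qg_i(q)\).
\end{lemma}

\begin{proof}
Let \(Y\) have density \(2^{-n}e^{-\|y\|_1}\), and put
\(\phi(y)=\|y\|_1-h_K(y)\ge0\). The identity
\(n!\vol(K^\circ)=\int e^{-h_K}\) gives
\[
b=\E e^{\phi(Y)}-1\ge\E\phi(Y).
\]
Let \(q\) be the sign vector of \(Y\), let \(\tau_i=|Y_i|-\eta\|Y\|_1\), and
let \(\Omega\) be the event that all \(\tau_i\) are nonnegative. Choose
\(p^i\in Z_i\) with \(\ip{p^i}q=1+g_i(q)\). On \(\Omega\), the vector
\(Y'=Y-\sum_i\tau_ip^i\) satisfies
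\[
q_jY_j'\ge|Y_j|-\tau_j-\eta\sum_{i\ne j}\tau_i
=\eta\Bigl(\|Y\|_1-\sum_{i\ne j}\tau_i\Bigr)\ge0
\]
for every \(j\). Thus \(h_K(Y')\le\|Y'\|_1=\ip{Y'}q\). Since \(h_K(p^i)\le1\),
\[
h_K(Y)\le\sum_i\tau_i+\ip{Y'}q=\|Y\|_1-\sum_i\tau_ig_i(q).
\]
Hence \(\phi(Y)\ge\mathbf1_\Omega\sum_i\tau_ig_i(q)\).

The variables \(q\), \(\|Y\|_1\) and \((|Y_i|/\|Y\|_1)_i\) are independent.
The first has law \(\mu\), the second has mean \(n\), and the third is uniform
on the standard simplex. In particular \(\mathbb P(\Omega)=(1-n\eta)^{n-1}\).
As \(\sum_i\tau_i=(1-n\eta)\|Y\|_1\), symmetry gives
\[
\E[\tau_i\mathbf1_\Omega\mid q]=(1-n\eta)^n\ge1-n^2\eta=1-\frac1{4n}.
\qedhere
\]
\end{proof}

\subsection{Oblique functionals}

We need Bonami's hypercontractive inequality in the following form
\cite[Chapter~9]{OD}. If \(f(q)=\sum_{J\subset[n]}\widehat f(J)\prod_{j\in
J}q_j\), then
\begin{equation}\label{eq:bonami}
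\sum_J3^{-|J|}\widehat f(J)^2\le\bigl(\E_q|f(q)|^{4/3}\bigr)^{3/2}.
\end{equation}

\begin{lemma}[Oblique remainder]\label{lem:oblique}
For every \(i\),
\[
\E_i\min\{1,ng\}\le n\,\E_ig_i+\frac\rho{4n}+12\,\eta^{-6}\sqrt n\,\rho^{3/2}.
\]
\end{lemma}

\begin{proof}
Let \(f\) be the restriction of \(g\) to \(Q_n\). Then \(0\le f\le n\),
\(\E_qf=\rho\), and \(g\le M_f\) on \(\Cn\). Set
\[
R_1=\{x\in F_i:|x_j|>1-\eta\text{ for some }j\ne i\},
\qquad
R_2=\{x\in F_i\setminus R_1:g(x)>g_i(x)\}.
\]
Outside \(R_1\cup R_2\) we have \(g=g_i\), so that region contributes at most
\(n\E_ig_i\).

The set \(R_1\) is invariant under sign changes and has probability at most
\(n\eta\). Applying \eqref{eq:jensen} to the uniform law on \(R_1\), we see
that it contributes at most \(n^2\eta\rho=\rho/(4n)\).

It remains to bound \(\mathbb P_i(R_2)\). Let \(x\in R_2\), and choose
\(p\in K^\circ\) with \(\ip px=\|x\|_K\ge1\). Then \(p\notin Z_i\), so
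\(|p_j|>\eta\) for some \(j\ne i\). Let \(x'\) be obtained from \(x\) by
replacing \(x_j\) with the sign of \(p_j\). Because \(|x_j|\le1-\eta\),
\[
M_f(x')\ge g(x')\ge\ip p{x'}-1\ge|p_j|(1-|x_j|)\ge\eta^2.
\]
The interpolant is nonnegative on \(\Cn\) and affine in the \(j\)-th
coordinate. Therefore
\[
M_f(x)\ge\frac{1-|x_j|}2\,M_f(x')\ge\frac{\eta^3}2,
\]
and so \(\mathbb P_i(R_2)\le4\eta^{-6}\E_iM_f^2\). Under \(\mathbb P_i\) the
coordinates are independent and centred. The \(i\)-th has variance \(1\), and
the others have variance \(1/3\). By \eqref{eq:bonami},
\[
\E_iM_f^2=\sum_J3^{-|J\setminus\{i\}|}\widehat f(J)^2
\le3\bigl(\E_qf^{4/3}\bigr)^{3/2}\le3\sqrt n\,\rho^{3/2}.\qedhere
\]
\end{proof}

\section{Mahler Stability under Small Mean Defect}

\begin{theorem}[Mahler deficit and mean defect]\label{thm:mean}
Let \(n\ge2\), and let \(K\) be an origin-symmetric convex body with
\(\On\subset K\subset\Cn\) and \(\rho(K)\le(2n)^{-40}\). Then
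\[
\frac{\rho(K)}{4n}\le\frac{b(K)}{4n}\le\Delta(K)\le b(K)\le2n\rho(K).
\]
\end{theorem}

\begin{proof}
All inequalities but the second are in Lemma~\ref{lem:polar}. Put
\(a=1-2^{-n}\vol(K)\). Integration over the facet cones of the cube gives
\[
a=\frac1n\sum_i\E_i\bigl[1-(1+g)^{-n}\bigr]
\le\frac1n\sum_i\E_i\min\{1,ng\}.
\]
The hypothesis on \(\rho\) implies
\[
12\,\eta^{-6}\sqrt n\,\rho^{1/2}
\le12\cdot4^6\cdot2^{-20}n^{-3/2}\le\frac1{8n}.
\]
Combine Lemmas~\ref{lem:oblique}, \ref{lem:facet} and~\ref{lem:gain} with
\(\rho\le b\) to obtain
\[
a\le\sum_i\E_ig_i+\frac{3\rho}{8n}
\le\frac{1-1/n}{1-1/(4n)}\,b+\frac{3b}{8n}
\le\Bigl(1-\frac3{8n}\Bigr)b.
\]
The last step uses \((1-\frac3{4n})(1-\frac1{4n})\ge1-\frac1n\). Since
\(b\le2n\rho\le1/(8n)\), we conclude that
\[
\Delta(K)=(1-a)(1+b)-1\ge\frac{3b}{8n}-b^2\ge\frac b{4n}.\qedhere
\]
\end{proof}

\begin{theorem}[The stability profile on \(\Un\)]\label{thm:profile}
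For every \(n\ge2\) and every \(K\in\Un\),
\[
\Delta(K)\ge\frac1{4n}\,\beta_n\bigl(\dBM(K,\Cn)\bigr).
\]
For \(1<d\le d_n\), the quantity
\(\omega_n(d)=\inf\{\Delta(K):K\in\Un,\ \dBM(K,\Hn)\ge d\}\) satisfies
\[
\frac{\beta_n(d)}{4n}\le\omega_n(d)\le34\,n^4\beta_n(d),
\qquad
\frac1{4n^5}\le\frac{\omega_n(d)}{(d-1)e^{-nI(1/d)}}\le68\,n^4.
\]
The same bounds hold if the infimum is taken only over members of \(\Un\) in
the radial stratum. In particular, for each fixed \(d>1\),
\[
\lim_{n\to\infty}\frac1n\log\omega_n(d)=-I(1/d).
\]
\end{theorem}

\begin{proof}
Both \(\Delta\) and \(\dBM\) are linear invariants. The first inequality thus
follows from Theorem~\ref{thm:mean} and Lemma~\ref{lem:distance}. It bounds
\(\omega_n(d)\) from below, since \(\Cn\in\Hn\) and \(\beta_n\) is
nondecreasing. Theorem~\ref{thm:radial} gives the upper bound, and
Lemma~\ref{lem:beta} gives the exponential form.
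\end{proof}

\begin{remark}[The range of distances]
Let \(K\in\Un\) and \(d=\dBM(K,\Cn)\ge2\). Lemmas~\ref{lem:distance}
and~\ref{lem:beta} give \(n^{-4}e^{-n/d^2}\le(2n)^{-40}\), whence
\(d\le\frac53d_n\). So for large \(n\), the range in Theorem~\ref{thm:profile}
reaches the largest distance occurring in \(\Un\), up to a factor \(5/3\).
\end{remark}

\section{Conclusion and open problems}

At distance \(d\in(1,d_n]\) from the Hanner polytopes, no lower bound for the
deficit can exceed \((d-1)e^{-nI(1/d)}\) by more than a polynomial factor,
even on the radial stratum. On \(\Un\), a bound of this size does hold. As
\(d\downarrow1\), its slope has the exponential order \(2^{-n}\) of
\eqref{eq:source}. At the other end of the range, the bodies with deficit at
most \((2n)^{-20}\) form a set of Banach--Mazur diameter at least a constant
times \(n/\log n\), for all large \(n\).

Three questions are not settled here.

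\begin{enumerate}
\item Is there an absolute constant \(C\) such that
\(\Delta(K)\ge n^{-C}\beta_n(\dBM(K,\Hn))\) for every origin-symmetric convex
body? Theorem~\ref{thm:profile} proves this on \(\Un\), and by polarity on the
polars of its members.

\item Can the threshold \((2n)^{-40}\) in Theorem~\ref{thm:mean} be raised to
a small constant times \(1/n\)? The exponent \(40\) comes from
Lemma~\ref{lem:oblique} and has not been optimized.

\item Can a sequence of symmetric bodies \(K_n\subset\mathbb R^n\) with
\(\Delta(K_n)\to0\) stay at a distance of order \(\sqrt n\) from \(\Hn\)?
\end{enumerate}

\end{document}
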